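# One Ulp Too Far: Limits and Constructions for Number Formats on Which FastTwoSum Is Error-Free Without Round-to-Nearest

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary floating-point arithmetic of precision $p$, FastTwoSum is error-free under all faithful roundings if its operands fit in a window of $2p$ bits. This paper asks whether a different number format can remove that restriction. Formats are symmetric sets of reals containing zero, operands satisfy $|a|\ge|b|$, and overflow is excluded.

For round-to-odd and the directed roundings, the answer is no. A finite format that has at most $2^{p-1}$ elements per binade and represents every addition error has dynamic range at most $2^{2p+1}$. With $N$ positive elements, the largest possible range is exactly $\lfloor (N+1)^2/2\rfloor-1$.

Below one ulp, the answer is yes. For every integer $r\ge1$, we construct formats of unbounded range and arbitrarily high accuracy on which FastTwoSum is error-free under all faithful roundings with error at most $1-2^{-r}$ ulp. They need at most $2r-\log_2 r+4$ more bits than a binary format of equal accuracy. For $r\ge2$, every unbounded format of relative spacing at most $1/2$ that represents these errors needs at least $r-\log_2 r-6$ more bits. TwoSum attains this lower bound to within six bits.

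## 1 Introduction

An error-free transformation (EFT) for addition replaces two numbers by their rounded sum and its exact rounding error. The standard example is FastTwoSum, where $\circ$ denotes rounding to a set $\mathbb F$.

> **FastTwoSum**$(a,b)$:
> $x=\circ(a+b)$
> $z=\circ(x-a)$
> $y=\circ(b-z)$
> **return** $x,y$

Dekker [4] proved that $x+y=a+b$ for $|a|\ge|b|$ in binary arithmetic with round-to-nearest. Under other roundings, the error $\delta=a+b-x$ need not belong to $\mathbb F$. Park, Lim and Nagarakatte [12] show that FastTwoSum remains an EFT under every faithful rounding if $b$ has no nonzero bit below the $2p$ positions that start at the leading bit of $a$. Under round-to-odd (RO), they remove this restriction when $a$ has an odd significand.

Such results fix the format and restrict the operands. We do the opposite: *on which formats is FastTwoSum an EFT for all operands with $|a|\ge|b|$, when rounding is not to nearest?* The condition of [12] supplies one example, a binary format whose entire range fits in $2p$ bits. It does not tell us whether a tapered, logarithmic or completely irregular format could do better.

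We show that the answer changes at an error bound of exactly one ulp, where an ulp is the distance between the two neighbors of the exact result.

* **The $2p$-bit window is universal.** Under RO or a directed rounding, no finite format with at most $2^{p-1}$ elements per binade widens it by more than one bit. If the second operation must be exact, the binary format is optimal (Theorem 1).
* **Every smaller error bound can be tolerated.** For each $c<1$, there are arbitrarily accurate formats of unbounded range on which FastTwoSum is an EFT under all faithful roundings with error at most $c$ ulp (Theorem 5). For $c=2/3$, it suffices to change the largest significand of a binary format (Theorem 3).
* **The price is logarithmic in $1/(1-c)$.** For $c=1-2^{-r}$ with $r\ge2$, and unbounded formats of relative spacing at most $1/2$, representing all errors costs $r-\log_2 r+O(1)$ extra bits (Theorems 4 and 6). Our formats for FastTwoSum cost about twice as much. We do not determine whether this factor of two is necessary.

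## 2 Background

### 2.1 Definitions

**Definition 1.** A *format* is a set $\mathbb F\subset\mathbb R$ such that $0\in\mathbb F$, $\mathbb F=-\mathbb F\ne\{0\}$, and each compact subinterval of $(0,\infty)$ contains finitely many elements. A *gap* is an open interval $(f,f+g)$ between consecutive elements. A *binade* is any interval $(t,2t]$ with $t>0$.

For a finite format, $\omega$ and $\Omega$ are the smallest and largest positive elements, and $\Omega/\omega$ is the *dynamic range*. A format is *unbounded* if it has arbitrarily small and arbitrarily large positive elements.

**Definition 2.** Let $0\le\theta\le1/2$. A number $x$ is a *$\theta$-rounding* of $t$ if $x=t\in\mathbb F$, or if $t$ lies in a gap of length $g$ and $x$ is an endpoint of that gap with $|x-t|\le(1-\theta)g$.

We call $\theta$ the *margin*. Margin $1/2$ gives round-to-nearest, and margin $0$ gives all faithful roundings. When both endpoints are allowed, each operation may choose between them independently.

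A faithful rounding is *one-sided* if it sends each whole gap to one of its endpoints. The directed roundings are one-sided. So is RO, which numbers the elements consecutively and chooses the endpoint of odd index.

**Definition 3.** The *resolution* and *density* of an unbounded format are
$$\varepsilon=\sup\{g/f : (f,f+g)\text{ is a gap},\ f>0\},\qquad \nu=\liminf_{Y\to\infty}\frac{|\mathbb F\cap[1,Y]|}{\log_2Y}.$$
Its *overhead* is $\log_2(\varepsilon\nu)$.

Binary floating-point has $\varepsilon=2^{1-p}$ and $\nu=2^{p-1}$, so its overhead is $0$. The overhead therefore counts the extra bits per number that a format spends to cover a long range at a given relative accuracy.

### 2.2 Exactness Conditions for FastTwoSum

Following [12], we consider two properties of the rounded sum $x$.

**Property 1.** $x-a\in\mathbb F$.

**Property 2.** $\delta=a+b-x\in\mathbb F$.

A format *has* one of these properties under a class of roundings if the property holds for all $a,b\in\mathbb F$ with $|a|\ge|b|$ and all allowed $x$. In a finite format, we only consider sums with $|a+b|\le\Omega$.

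Together, the properties make the last two operations of FastTwoSum exact, so that $x+y=a+b$. Property 2 is symmetric in $a$ and $b$. It is necessary for any EFT whose first output is $x$.

### 2.3 Basic Properties of Gaps

All our impossibility results rest on one observation. A gap forces a symmetry and a period on the elements that are smaller than its length.

**Lemma 1.** *Let $\mathbb F$ have Property 2 under all $\theta$-roundings. Let $(f-h,f)$ and $(f,f+g)$ be gaps, let $I=(0,g)\cap[\theta g,(1-\theta)g]$, and let $s\in\mathbb F\cap I$. Then*

(a) *$g-s\in\mathbb F$;*

(b) *$s+jh\in\mathbb F$ for every integer $j\ge0$ such that $s+jh\in I$.*

*Proof.* The sum $f+s$ may round to $f+g$, with error $-(g-s)$. This proves (a). If $s+h\in I$, the sum of the elements $f-h$ and $g-s$ lies in $f+I$. It may round to $f+g$, with error $-(s+h)$. Induction on $j$ gives (b). ∎

Our constructions use the next two lemmas.

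**Lemma 2.** *Let $a,b\in\mathbb F$, let $a+b$ lie in a gap of length $g$, and let $x$ be a $\theta$-rounding of $a+b$. If $|b|<\theta g$, then $|\delta|=|b|-|x-a|$.*

*Proof.* Since $a$ is outside the gap, one endpoint lies between $a$ and $a+b$, possibly at $a$. Its distance from $a+b$ is less than $\theta g$. The other endpoint is therefore not allowed, so $x$ lies between $a$ and $a+b$. ∎

A set of reals has the *Sterbenz property* [14] if it contains $v-u$ whenever it contains $u$ and $v$ with $0\le u\le v\le2u$.

**Lemma 3.** *Let $\mathbb F$ have the Sterbenz property. Let $a,b\in\mathbb F$ satisfy $a\ge|b|$ and $t=a+b\notin\mathbb F$, and let $x$ be a faithful rounding of $t$. Then*

(a) *$t>a/2$ and $x\ge|b|$;*

(b) *if $a/2\le x\le2a$, then $x-a\in\mathbb F$;*

(c) *if $x<a/2$, then $a/2$ lies in the same gap as $t$, and $t-x\ge a-2x$.*

*Proof.* If $b\le-a/2$, the Sterbenz property would give $t\in\mathbb F$. Hence $b>-a/2$, which gives $t>a/2$ and $t>|b|$. As $|b|\in\mathbb F$, we obtain $x\ge|b|$. Part (b) is the Sterbenz property.

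In (c), we have $x<a/2<t$, so $a/2$ is in the gap of $t$. The element $a$ lies above this gap, so $b<0$. The element $|b|<a/2$ lies below it, so $|b|\le x$. Thus $t-x=a-|b|-x\ge a-2x$. ∎

## 3 Range Limits for Round-to-Odd and Directed Rounding

For particular operands, RO can have a representable error when other roundings do not [12]. Over all operands, this advantage disappears in every format.

**Lemma 4.** *If $\mathbb F$ has Property 2 under some one-sided rounding, then it has Property 2 under all faithful roundings.*

*Proof.* Consider a gap of length $g$ that is sent to the endpoint $e$, and let $e'$ be its other endpoint. For $s\in\mathbb F\cap(0,g)$, one of the sums $e'\pm s$ lies in the gap and has an error of magnitude $g-s$. Hence $g-s\in\mathbb F$.

Now let $a+b$ lie in the gap. Its distance $s$ from $e$ belongs to $\mathbb F$ by assumption. Its distance $g-s$ from $e'$ therefore belongs to $\mathbb F$ as well. ∎

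This already excludes unbounded formats, because the elements $g-s$ would accumulate at $g$. We next show that a finite format must be almost a fixed-point format up to the length of its longest gap.

**Lemma 5.** *Let $\mathbb F$ be a finite format with $\omega=1$ that has Property 2 under a one-sided rounding. Let $G$ be its largest gap length. Then $\mathbb F\subset\mathbb Z$, and one of the following holds.*

(a) *$\mathbb F$ contains every integer in $(0,G)$.*

(b) *Some gap length $L\ge2$ divides $G$ and does not belong to $\mathbb F$, and $\mathbb F$ contains every integer in $(0,G)$ that is not a multiple of $L$.*

*Proof.* By Lemma 4, we may use Lemma 1 with $\theta=0$.

We prove $\mathbb F\subset\mathbb Z$ from left to right. Let $(f,f+g)$ be a gap with $f>0$ and $\mathbb F\cap[0,f]\subset\mathbb Z$. If $g<1$, rounding $(f+g)+(-f)$ to zero gives the error $g\notin\mathbb F$, which is impossible. If $g>1$, Lemma 1(a) gives $g-1\in\mathbb F$. This element is less than $f+g$, so it is at most $f$ and is an integer. Hence $g$ is always an integer.

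Let $L\ge2$ be the least positive integer outside $\mathbb F$. If $L\ge G$, then (a) holds. Otherwise, we prove the following claim for the positive gaps, again from left to right.

> If a gap has length $g\ge L$, then $L$ divides $g$, and $\mathbb F$ contains all integers in $(0,g)$ that are not multiples of $L$.

The claim is immediate for $g=L$. Let $g>L$, and let $h$ be the length of the preceding gap. If $h<L$, then $L-h\in\mathbb F$, and Lemma 1(b) gives the contradiction $L\in\mathbb F$. So $h\ge L$, and the claim holds for $h$.

Let $s\in(0,g)$ be an integer not divisible by $L$. Since $L$ divides $h$, the remainder $s\bmod h$ is not divisible by $L$ either, so it belongs to $\mathbb F$. Lemma 1(b) then gives $s\in\mathbb F$. If $L$ did not divide $g$, we could take $s=g-L$, and Lemma 1(a) would give $L\in\mathbb F$. This proves the claim.

Finally, the first gap longer than $L$ is preceded by a gap of length at least $L$, and hence exactly $L$. Thus (b) holds. ∎

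**Corollary 1.** *Let $\mathbb F$ be a finite format that has Property 1 under a one-sided rounding. It has Property 2 under that rounding if and only if $\mathbb F\subset\omega\mathbb Z$ and $\mathbb F$ contains every positive multiple of $\omega$ up to its largest gap length.*

*Proof.* The condition is sufficient because every error is a multiple of $\omega$ whose magnitude is below the largest gap length.

For necessity, take a positive gap of length $g>\omega$. Let $a$ be the endpoint to which it is not sent, and choose $b=\pm\omega$ so that $a+b$ lies in the gap. Then $|x-a|=g$, so $g\in\mathbb F$. Every gap length thus belongs to $\mathbb F$, which leaves only alternative (a) of Lemma 5. ∎

We can now compare an arbitrary format with a binary format that has equally many elements per binade.

**Theorem 1.** *Let $p\ge2$, let $\mathbb F$ be a finite format, and let $\circ$ be one-sided. If both conditions*

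(i) *every binade contains at most $2^{p-1}$ elements of $\mathbb F$*

(ii) *$\mathbb F$ has Property 2 under $\circ$*

*hold, then $\Omega/\omega\le2^{2p+1}$. If $\mathbb F$ also has Property 1 under $\circ$, then $\Omega/\omega\le2^{2p}$, and this bound is attained.*

*Proof.* Scale so that $\omega=1$, and put $D=2^{p-1}$. At most $D$ gaps meet $(\Omega/2,\Omega]$, so $\Omega\le2DG$. We may assume $G\ge2$.

In both alternatives of Lemma 5, $\mathbb F$ has at least $G/2$ elements in $(0,G)$. By Lemma 1(a), at least half of them lie in $[G/2,G-1]$, which is contained in a binade. Hence $G\le4D$ and $\Omega\le8D^2=2^{2p+1}$.

With Property 1, Corollary 1 places all integers of $(G/2,G]$ in $\mathbb F$. Then $G\le2D$ and $\Omega\le2^{2p}$.

The binary format $\{n2^i:n\in\mathbb Z,\ |n|\le2^p,\ 0\le i\le p\}$ attains this value. It has Property 1 because, in binary floating-point, $x-a$ is representable for every faithful $x$ when $a\in\mathrm{ulp}(b)\mathbb Z$ [6, Lemma 2]. It has Property 2 by Corollary 1. ∎

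If only the total number of elements is limited, the optimum can be found exactly.

**Theorem 2.** *Let $N\ge1$. Among formats with $N$ positive elements that have Property 2 under a one-sided rounding, the largest dynamic range is $\lfloor(N+1)^2/2\rfloor-1$. It is attained by a format that has Property 2 under all faithful roundings.*

*Proof.* Let $\omega=1$. If $G=1$, then $\Omega=N\le(N+1)^2/2-1$. Otherwise, at least $G/2$ elements lie in $[1,G-1]$, and each further element exceeds its predecessor by at most $G$. Therefore
$$\Omega\le G-1+(N-G/2)G=G(N+1-G/2)-1\le(N+1)^2/2-1.$$
Since $\Omega$ is an integer, the upper bound follows.

For equality, let $k=\lceil N/2\rceil$. Take the positive elements $1,3,\dots,2k-1$, followed by $N-k$ elements at spacing $2k$. Then $\Omega=2k(N-k+1)-1$, which is the stated value. All nonzero elements are odd. Every nonzero error is thus odd and less than $2k$ in magnitude, so it belongs to the format. ∎

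For example, an $n$-bit format has $N+1\le2^{n-1}$. If it represents all RO errors, its dynamic range is below $2^{2n-3}$, however its values are placed. For 32 bits this limit is $2^{61}$, whereas binary32 has a range of about $2^{277}$.

## 4 Error-Free Formats for Roundings with a Margin

When $\theta>0$, Lemma 1 no longer constrains the smallest elements, and unbounded formats become possible. By symmetry, we assume $a\ge|b|>0$ in the proofs of this section.

### 4.1 Changing the Significand Bound or the Radix

For integers $\beta,M\ge2$, let $\mathbb F(\beta,M)=\{n\beta^i:n,i\in\mathbb Z,\ |n|\le M\}$.

**Lemma 6.** *Let $\theta>0$. The format $\mathbb F(\beta,M)$ has the Sterbenz property. If none of its gap lengths lies in $[(M+1)/(1-\theta),\,M/\theta]$, it has Property 2 under all $\theta$-roundings.*

*Proof.* Scaling by a power of $\beta$ moves any positive element into $(M/\beta,M]$. All elements greater than $M/\beta$ are integers, and all integers of magnitude at most $M$ are elements. For elements $0<u\le v\le2u$, scale $u$ into this interval. Then $v-u$ is an integer in $[0,M]$, which proves the Sterbenz property.

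Suppose $\delta\notin\mathbb F$, and scale $|b|$ into $(M/\beta,M]$. By Lemma 3(a), the numbers $a$, $b$ and $x$ are integers. Thus $|\delta|\ge M+1>|b|$. If $g$ is the length of the gap containing $a+b$, Lemma 2 gives $\theta g\le|b|\le M$. We also have $M+1\le|\delta|\le(1-\theta)g$. So $g$ lies in the excluded interval. ∎

**Theorem 3.** *Let $q\ge3$ be an integer and $M=\lfloor2^q/3\rfloor$. The format $\mathbb F(2,M)$ has Properties 1 and 2 under all $\frac13$-roundings. Its overhead is at most $\log_2(1+1/M)$.*

*Proof.* The format contains $a/2$ and $2a$. For an inexact sum, Lemma 3(a) therefore gives $a/2\le x\le2a$, and Lemma 3(b) gives Property 1.

A gap that starts in $(M/2,M]$ has length $1$, except that the gap starting at an even $M$ has length $2$. All gap lengths are thus powers of two. The interval in Lemma 6 is $[3(M+1)/2,3M]$, which lies strictly between $2^{q-1}$ and $2^q$. This proves Property 2. Finally, $\varepsilon\le2/M$ and $\nu=\lceil M/2\rceil$. ∎

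The usual significand bound tolerates almost no departure from round-to-nearest. In precision $p$, rounding up the sum of $a=2^{p-1}$ and $b=\frac12-2^{-p-1}$ already gives an unrepresentable error of $\frac12+2^{-p-1}$ ulp. Moving the significand bound raises the tolerance to $2/3$ ulp.

A larger radix accommodates smaller margins. The error can then be recovered by TwoSum [7], which computes $x$ and $z$ as FastTwoSum does and continues with
$$w=\circ(x-z),\qquad y=\circ\big(\circ(a-w)+\circ(b-z)\big).$$

**Theorem 4.** *Let $r\ge1$ and $d\ge2$ be integers, $\beta=2^r$, and $\mathbb F=\mathbb F(\beta,\beta^d-1)$. If both conditions*

(i) *$a,b\in\mathbb F$ and $|a|\ge|b|$*

(ii) *every operation returns a $2^{-r}$-rounding*

*hold, then TwoSum gives $x+y=a+b$. The format has resolution $\beta^{1-d}$ and overhead less than $r-\log_2r$.*

*Proof.* We have $\varepsilon=\beta^{1-d}$ and $\nu=(\beta^d-\beta^{d-1})/r$, which gives the overhead. The gap lengths are powers of $\beta$, and the interval in Lemma 6 lies strictly between $\beta^d$ and $\beta^{d+1}$. Hence $\delta\in\mathbb F$.

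If $x-a\in\mathbb F$, then $w=a$ and $y=\delta$. Otherwise $a+b\notin\mathbb F$. Scale so that $a$ is an integer in $[\beta^{d-1},\beta^d)$. By Lemma 3(b), there are two cases.

**Case 1: $x<a/2$.** By Lemma 3(c), $a/2$ lies in the gap of $a+b$. All half-integers in $(0,\beta^{d-1})$ belong to $\mathbb F$, so $a/2$ is the midpoint of a gap of length $1$. Lemma 3(c) then gives $\delta\ge1$, which is impossible.

**Case 2: $x>2a$.** Here the integer $2a$ is outside $\mathbb F$. It lies in a gap of length $\beta$ inside $[\beta^d,2\beta^d]$, whose upper endpoint is $x$. Since the integer $x-a$ is also outside $\mathbb F$, we have $\beta^d<x-a<a+\beta$. So $z\in\{\beta^d,\beta^d+\beta\}$, and $w=x-z\in[0,\beta^d]$ is exact.

Moreover, $b>x-a-\beta>\beta^d-\beta\ge\beta^{d-1}$, so $b$ is an integer. Both $a-w=z-(x-a)$ and $b-z=\delta-(a-w)$ are then integers of magnitude less than $2\beta\le\beta^d$. They are computed exactly, and so is their sum $\delta$. ∎

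FastTwoSum fails on these formats when $r\ge2$. For $a=b=\beta^d-1$, it may produce $x=2\beta^d$, $z=\beta^d$ and $y=-1$, although $\delta=-2$.

### 4.2 A Format for FastTwoSum at Any Positive Margin

The failure above occurs where a fine grid meets a much coarser one. If $2a$ rounds up to $x$, Property 1 demands the element $x-a$, which is the mirror image of $a$ about $x/2$. That element is larger than $a$, and it may demand a still larger one in turn. We insert a transition zone in which every second reflection moves the element closer to the coarse grid, so that the chain of demands ends.

Fix integers $r,k\ge1$ and put
$$\theta=2^{-r},\quad \eta=\theta/2,\quad B=2^{2r+4},\quad \gamma=2/B,$$
$$J=3B^k,\quad J_0=J-1/\eta,\quad T=2J+2.$$
Note that $J$ is even, $\eta\in\gamma\mathbb Z$, $J_0\ge2B^k=2J/3$, and $2T/B\le J_0$.

Let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\langle t\rangle$ be its distance to the nearest even integer. With $\rho_j=(J+1-j)\eta$, define $A=A_1\cup A_2\cup A_3$ by
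$$
\begin{aligned}
A_1&=\{t\in[0,J):\ \|t\|\le\rho_{\lfloor t\rfloor}\},\\
A_2&=\{t\in[0,2J+\eta]:\ t\in\mathbb Z\ \text{or}\ \langle t\rangle\le\eta\},\\
A_3&=\{0,2,4,\dots\}.
\end{aligned}
$$

**Definition 4.** $\mathbb F_{r,k}=\{t\in\mathbb R: B^i|t|\in A\text{ for all }i\in\mathbb Z\}$.

We write $\mathbb F=\mathbb F_{r,k}$ for the rest of this section. This set is invariant under scaling by $B$.

The following facts about $A$ are immediate from its definition.

* **(A1)** $A$ contains $[0,J_0]$, the interval $[J,J+\eta]$, and every $t\in[0,J)$ with $\|t\|\le2\eta$. On $[0,J)$, it coincides with $A_1$.
* **(A2)** If $t\in A$, $0\le t'\le t$, and $t'\equiv\pm t\pmod 2$, then $t'\in A$.

We call the components of $(0,\infty)\setminus A$ *holes*. Their endpoints lie in $\eta\mathbb Z$, and their lengths lie in $[\eta,2]$. They are of four types.

| Type | Hole | Range of the integer $j$ |
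|---|---|---|
| 0 | $(j+\rho_j,\ j+1-\rho_j)$ | $j<J$ and $\rho_j<1/2$ |
| 1 | $(2j+\eta,\ 2j+1)$ | $J/2\le j<J$ |
| 2 | $(2j+1,\ 2j+2-\eta)$ | $J/2\le j<J$ |
| 3 | $(\max(2j,2J+\eta),\ 2j+2)$ | $j\ge J$ |

**Lemma 7.** *The set $\mathbb F$ is an unbounded format with the following properties.*

(a) *Its elements in $[T,\infty)$ lie in $2\mathbb Z$, and those in $[T/B,\infty)$ lie in $\gamma\mathbb Z$.*

(b) *A number $t\in\gamma\mathbb Z\cap[0,2T]$ belongs to $\mathbb F$ if and only if it belongs to $A$.*

(c) *Each gap in $[T/B,2T]$ is a hole or has length $\gamma$.*

(d) *Each gap length is either at most $J_0$ or at least $T/\theta$.*

*Proof.* Part (a) follows from $A\cap[T,\infty)\subset2\mathbb Z$ and scaling. In (b), we have $B^it\in A_3$ for $i\ge1$ and $B^it\in[0,J_0]$ for $i\le-1$. Only the condition for $i=0$ remains.

It follows that $\mathbb F$ agrees with $A\cap\gamma\mathbb Z$ on $[T/B,2T]$ and contains $T/B$, $T$ and $2T$. By scaling, $\mathbb F$ is an unbounded format. Part (c) holds because the endpoints of holes lie in $\gamma\mathbb Z$.

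Every positive gap can be scaled into $[T/B,T]$. By (c), its length lies in $[\eta B^i,2B^i]$ for some $i$. For $i\le k$, the length is at most $2B^k\le J_0$. For $i>k$, it is at least $\eta B^{k+1}=8B^k/\theta\ge T/\theta$. ∎

The next three lemmas handle the three possible positions of $x$ relative to $[a/2,2a]$.

**Lemma 8.** *The format $\mathbb F$ has the Sterbenz property.*

*Proof.* The property is preserved by scaling and intersection, so it suffices to prove it for $A$. Let $u,v\in A$ with $u\le v\le2u$, and put $s=v-u\le u$.

If $s\le J_0$, we apply (A1). If $v$ is an even integer, we apply (A2). Otherwise $v\ge2s>J$, so $v\in A_2$ and $\|v\|\le\eta$.

**Case 1: $u<J$.** Here $u\in A_1$ and $\|s\|\le\|u\|+\|v\|$. If $v\in\mathbb Z$ or $\lfloor s\rfloor<\lfloor u\rfloor$, this gives $\|s\|\le\rho_{\lfloor s\rfloor}$ and $s\in A_1$. In the remaining situation, $s$ and $u$ lie in the same interval $[j,j+1)$, and $s+u=v$ is within $\eta$ of $2j$ or $2j+2$. Then $\|s\|\le\eta$, and (A1) applies.

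**Case 2: $u\ge J$.** Here $\|u\|\le\eta$, so $\|s\|\le2\eta$. Since $s\le v/2\le J+\eta/2$, (A1) applies again. ∎

**Lemma 9.** *Let $a\in\mathbb F$ be positive. If $x>2a$ is a $\theta$-rounding of $2a$, then $x-a\in\mathbb F$.*

*Proof.* Scale $a$ into $[T/B,T)$. Then $2a\in\gamma\mathbb Z\setminus\mathbb F$. By Lemma 7, the gap containing $2a$ is a hole with upper endpoint $x$, and it suffices to show that $z=x-a\in A$. We consider each type of hole.

**Type 0.** We have $x\le J$ and $x<2a+1$. Hence $z<(J+1)/2\le J_0$.

**Type 1.** We have $a\in(j,j+\frac12)$ with $j<J$, and $z=2j+1-a$. Thus $\lfloor z\rfloor=\lfloor a\rfloor$ and $\|z\|=\|a\|$. Since $a\in A_1$, also $z\in A_1$.

**Type 2.** We have $a=j+1-s$ with $j<J$ and $\eta/2<s<1/2$. Since $a\in A_1$, we know that $s\le\rho_j$. Now $z=j+1+(s-\eta)$. If $s<\eta$, then $z<J$ and $\|z\|<\eta$, so (A1) applies. Otherwise $0\le s-\eta\le\rho_{j+1}$. This gives $z\in A_1$ if $j+1<J$, and $z\in[J,J+\eta]$ if $j+1=J$.

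**Type 3.** We have $x=2j+2$ and $a\in(j,j+1)$ with $j\ge J$. Hence $\langle a\rangle\le\eta$ and $a\le2J+\eta$.

If $a\le j+\eta$, then $2a$ is within $2\eta=\theta$ of the lower endpoint of a gap longer than $1$. In that case $x$ would not be a $\theta$-rounding. So $a\ge j+1-\eta$, where $j+1$ is even and at most $2J$. It follows that $z\in[j+1,j+1+\eta]\subset A_2$. ∎

**Lemma 10.** *Let $a\in\mathbb F$ be positive. If $a/2$ lies in a gap $(x,x+g)$, then $a-2x>(1-\theta)g$.*

*Proof.* Scale $a/2$ into $[T/B,T)$. If $g=\gamma$, the positive number $a-2x\in\gamma\mathbb Z$ is at least $g$. Otherwise the gap is a hole. Then $a>2J_0>J$, so $a\in A_2\cup A_3$.

If $a\le2J+\eta$ and $\langle a\rangle\le\eta$, then (A1) gives $a/2\in A$, a contradiction. Two cases remain.

**Case 1: $a$ is an odd integer below $2J$.** Then $a/2$ is the midpoint of a hole of type 0, so $a-2x=g$.

**Case 2: $a$ is an even integer.** The only integer in $[0,T)$ outside $A$ is $2J+1$. Thus $a/2=2J+1$, $x=2J+\eta$ and $g=2-\eta$. We obtain $a-2x=g-\eta>(1-\theta)g$. ∎

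**Theorem 5.** *Let $r,k\ge1$ be integers. If all conditions*

(i) *$a,b\in\mathbb F_{r,k}$ and $|a|\ge|b|$*

(ii) *$x$ is a $2^{-r}$-rounding of $a+b$*

(iii) *$z$ and $y$ are faithful roundings of $x-a$ and $b-z$*

*hold, then $z=x-a$ and $x+y=a+b$. The format has resolution at most $2^{-k(2r+4)-1}$ and overhead at most $2r-\log_2r+4$.*

*Proof.* Properties 1 and 2 are trivial for an exact sum. Assume that $a+b$ lies in a gap of length $g$.

**Property 1.** By Lemma 8, we may use Lemma 3. If $a/2\le x\le2a$, Lemma 3(b) applies. If $x>2a$, then $a+b\le2a<x$. So $x$ is also a $\theta$-rounding of $2a$, and Lemma 9 applies. If $x<a/2$, Lemmas 3(c) and 10 give $\delta\ge a-2x>(1-\theta)g$, contrary to (ii).

**Property 2.** Scale $|b|$ into $[T/B,T)$. Since $a,x\ge|b|$, Lemma 7(a) gives $\delta\in\gamma\mathbb Z$. If $g\le J_0$, then $|\delta|\le J_0$, and Lemma 7(b) gives $\delta\in\mathbb F$.

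Otherwise, Lemma 7(d) gives $\theta g\ge T>|b|$. By Lemma 2, $|\delta|=|b|-|x-a|$. All gaps in $(0,2T]$ have length at most $2$, so this gap lies beyond $2T$. Hence $x\ge2T$ and $a>T$, and both are even integers. Thus $|\delta|\le|b|$ and $|\delta|\equiv|b|\pmod2$. Fact (A2) and Lemma 7(b) now give $\delta\in\mathbb F$.

**Size.** It suffices to examine $[T/B,T]$. A gap of length $\gamma$ there has relative length at most $1/(J+1)$. Holes of types 0, 1 and 2 have length at most $1$ and start at or beyond $J_0$. The single hole of type 3 has length below $2$ and starts beyond $2J$. So $\varepsilon\le1/J_0\le1/(2B^k)$.

The interval $(T/B,T]$ spans $2r+4$ binades and contains at most $T/\gamma=(J+1)B$ elements. Since $J+1\le2J_0$, we obtain $\varepsilon\nu\le2B/(2r+4)\le2^{2r+4}/r$. ∎

The construction also allows gradual underflow and a largest element.

**Corollary 2.** *Let $\omega=2B^i$ for some $i\in\mathbb Z$, and let $\Omega$ be a positive element of $\mathbb F_{r,k}\cap\omega\mathbb Z$. The finite format $\mathbb F'=\mathbb F_{r,k}\cap\omega\mathbb Z\cap[-\Omega,\Omega]$ has Properties 1 and 2 under all $2^{-r}$-roundings.*

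*Proof.* Scale so that $\omega=\gamma$. A sum in $[0,\Omega]$ that is outside $\mathbb F'$ is outside $\mathbb F$, so it exceeds $J_0\ge T/B$ by Lemma 7(b). By Lemma 7(a), it has the same neighbors in both formats. Theorem 5 gives $x-a,\delta\in\mathbb F$. Both numbers are multiples of $\gamma$ of magnitude at most $\Omega$. ∎

For fixed $r$ and $k$, the dynamic range of $\mathbb F'$ grows exponentially with its number of elements. At margin zero, Theorem 2 permits only quadratic growth.

## 5 A Lower Bound on the Overhead

The overhead in Theorems 4 and 5 grows with $r$. We now show that such growth is forced by Property 2 alone.

Call a positive gap a *record* if it is longer than every positive gap to its left. If the resolution is finite, gap lengths tend to zero near the origin. Every bounded interval then meets only finitely many gaps above any given positive length.

**Lemma 11.** *Let $0<\theta\le1/4$. Let $\mathbb F$ be an unbounded format of resolution $\varepsilon\le1/2$ that has Property 2 under all $\theta$-roundings. If a record has length $G$, then $[\theta G,G)$ contains at least $1/(14\varepsilon\theta)$ elements.*

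*Proof.* Put $\alpha=\theta G$ and $n_0=|\mathbb F\cap[\alpha,3\alpha]|$. Consecutive positive elements have ratio at most $1+\varepsilon$, so $(1+\varepsilon)^{n_0+1}>3$. This gives $n_0>1/\varepsilon-1\ge1/(2\varepsilon)$.

Call an interval $[t,t+4\alpha]$ *good* if its *core* $[t+\alpha,t+3\alpha]$ contains at least $n_0$ elements. Put $g_0=4\alpha\le G$, and let $g_1<\dots<g_n$ be the record lengths in $(g_0,G]$. Thus $g_n=G$. We show by induction that $[0,g_i]$ is a union of good intervals. This is clear for $i=0$.

For $i\ge1$, the gap preceding the record of length $g_i$ has some length $h\le g_{i-1}$. Let $K\subset[0,g_{i-1}]$ be good. The core of any interval of length $4\alpha$ in $[0,g_i]$ lies in
$$[\alpha,g_i-\alpha]\subset[\theta g_i,(1-\theta)g_i].$$
Lemma 1 therefore shows that $g_i-K$ is good. It also shows that $K+jh$ is good whenever $j\ge0$ and $g_{i-1}+jh\le g_i$.

As $K$ and $j$ vary, the translates cover $[0,g_i-h]$ because $h\le g_{i-1}$. The mirror images cover $[g_i-g_{i-1},g_i]$. Together they cover $[0,g_i]$, which completes the induction.

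The interval $[0,G]$ contains at least $1/(7\theta)$ multiples of $7\alpha$. Each lies in a good subinterval of $[0,G]$, whose core is within $3\alpha$ of it. These cores are disjoint and lie in $[\alpha,G-\alpha]$. They contain at least $n_0/(7\theta)$ elements in total. ∎

**Theorem 6.** *Let $r\ge2$ be an integer and let $\mathbb F$ be an unbounded format. If both conditions*

(i) *$\mathbb F$ has resolution $\varepsilon\le1/2$*

(ii) *$\mathbb F$ has Property 2 under all $2^{-r}$-roundings*

*hold, then $\varepsilon\nu\ge2^r/(56r)$. In particular, the overhead exceeds $r-\log_2r-6$.*

*Proof.* Let $\theta=2^{-r}$, $H_j=\theta^{-2j}$ and $W_j=[H_j,H_{j+1})$ for $j\ge0$. We claim that $W_j$ or $\varepsilon^{-1}W_j$ contains at least $1/(14\varepsilon\theta)$ elements.

**Case 1: some record length lies in $[H_j/\theta,H_{j+1}]$.** Lemma 11 provides the required elements in $W_j$.

**Case 2: no record length lies in that interval.** Every positive gap that starts below $H_{j+1}/\varepsilon$ is shorter than $H_{j+1}$. The largest length among these gaps is a record length, so it is less than $H_j/\theta$. The interval $\varepsilon^{-1}W_j$ has length at least $H_{j+1}/(2\varepsilon)$. It therefore contains at least $1/(2\varepsilon\theta)-1\ge1/(4\varepsilon\theta)$ elements.

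Each element lies in at most one $W_j$ and at most one $\varepsilon^{-1}W_j$. Summing over $j<n$ gives
$$|\mathbb F\cap[1,H_n/\varepsilon]|\ge\frac{n}{28\varepsilon\theta}.$$
Since $\log_2(H_n/\varepsilon)=2rn+\log_2(1/\varepsilon)$, we conclude that $\nu\ge1/(56r\varepsilon\theta)$. ∎

Radix-$2^r$ floating-point is thus within six bits of optimal among all formats that satisfy these two conditions.

## 6 Applications to Stochastic and Double Rounding

**Stochastic rounding.** Fitzgibbon and Felix [5] compare three implementations that use $n$ random bits. Let $\varphi\in(0,1)$ be the relative position of the magnitude of the exact result in its gap, and let $R$ be uniform on $\{0,\dots,2^n-1\}$.

* SRFF rounds away from zero if $\varphi+R2^{-n}\ge1$.
* SRF rounds away from zero if $\varphi+(R+\frac12)2^{-n}\ge1$.
* SRC rounds $\varphi$ to a nearest multiple of $2^{-n}$ and then applies SRFF.

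These similar rules fall on opposite sides of our threshold. With $R=0$, SRFF rounds toward zero. Theorems 1 and 2 therefore limit every finite format that represents all its errors. The same holds for ideal stochastic rounding, which can return either neighbor.

In contrast, SRF and SRC always return $2^{-n-1}$-roundings. On $\mathbb F_{n+1,k}$, FastTwoSum is an EFT for all $|a|\ge|b|$ and every outcome of the random bits. Both rules can also produce every $2^{-n}$-rounding, so for $n\ge2$ Theorem 6 applies with $r=n$.

**Double rounding.** Suppose that a result is first rounded to nearest on a grid that divides each gap into at least four equal parts, and then rounded to nearest in $\mathbb F$. The combined rounding is faithful, with error at most $\frac12+\frac18<\frac23$ ulp. In the usual binary formats, double rounding can make the error unrepresentable [10]. On the formats of Theorem 3, FastTwoSum remains an EFT for all $|a|\ge|b|$.

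## 7 Related Work

The closest results give conditions on the operands in a fixed floating-point format. They include those of Linnainmaa [9], Boldo, Graillat and Muller [1], Lange and Oishi [8], Jeannerod and Zimmermann [6], and Park, Lim and Nagarakatte [12]. Our question and the separation into Properties 1 and 2 come from [12]. Theorem 1 complements its sufficient condition with a limit that assumes no radix, significand or encoding.

The family $\mathbb F(\beta,M)$ goes back to Dekker [4], and the scaling argument in Lemma 6 is standard. It is also classical that, under round-to-nearest, FastTwoSum can fail in a large radix while TwoSum does not [4, 7]. Theorem 4 extends the latter fact to margin $1/\beta$ and serves to show that Theorem 6 is nearly sharp.

Flocq [2] proves that round-to-nearest errors are representable in generic formats defined by a monotone exponent function. FLoPS [3] analyzes FastTwoSum for the P3109 formats, including saturation. These works verify given families of formats. We are not aware of earlier bounds that range over all formats, or of an earlier format with the guarantee of Theorem 5.

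Another way to avoid an unrepresentable error is to change the first output. Priest [13] obtains an exact pair under faithful arithmetic by using a test that may return the operands themselves. OddDot [11] synthesizes round-to-nearest additions from RO primitives. Our lower bounds do not apply to such methods, because they concern transformations that keep $x=\circ(a+b)$.

## 8 Conclusion and Future Work

Under RO and the directed roundings, a finite format that represents all addition errors has a dynamic range at most quadratic in its size. The $2p$-bit window of binary floating-point is an instance of this general limit. Any fixed margin below one ulp removes the limit, and on a suitable format FastTwoSum is then an EFT for all $|a|\ge|b|$.

At margin $2^{-r}$ with $r\ge2$, and for resolution at most $1/2$, the least overhead for representing errors or for TwoSum is $r-\log_2r+O(1)$. For FastTwoSum, we have placed it between $r-\log_2r-6$ and $2r-\log_2r+4$. Closing this gap remains open, as does the question of whether $2/3$ ulp is the largest error that can be tolerated with vanishing overhead. We have also not studied efficient encodings or adders for $\mathbb F_{r,k}$.
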